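# Improved ratios and stronger fairness for k-submodular maximization subject to a matroid constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-submodular maximization asks for a labelled independent set of a matroid in which every label is used between prescribed lower and upper bounds. The known approximation ratios are $1/9.164$ for monotone objectives and $1/25.976$ for non-monotone ones, and both allow every lower bound to be halved. For each fixed $k$ and monotone objectives, we satisfy all bounds exactly and obtain a ratio $\rho_k-\epsilon$, where $\rho_k$ exceeds $1/2$ and is within $1/k^2$ of the oracle hardness bound $k/(2k-1)$. For non-monotone objectives we obtain $0.366$, and at most one lower bound is halved. These guarantees also hold for unbounded $k$ when the lower bounds are at least logarithmic in $k$. With no assumption on $k$ or the bounds, we obtain the ratios $1/3$ and $3/16-\epsilon$ with the same fairness guarantees.

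## 1 Introduction

Let $V$ be a set of $n$ elements, $\mathcal M$ a matroid on $V$, and $f:(k+1)^V\to\mathbb R_+$ a $k$-submodular function. A $k$-set $\mathbf x=(X_1,\dots,X_k)$ is *fair* if $l_i\le |X_i|\le u_i$ for every label $i\in[k]$. In **fair $k$-submodular maximization under a matroid constraint** (FkSM), the goal is to maximize $f$ over fair $k$-sets with $\bigcup_iX_i\in\mathcal M$.

The labels may be topics in influence maximization or sensor types in sensor placement [Ohsaka and Yoshida, 2015]. The bounds keep each label represented, and the matroid restricts which users or locations can be chosen together.

FkSM was introduced in [Anonymous, n.d.]. The main theorem of that paper gives the ratios $\frac1{9.164}-\frac\epsilon2$ (monotone) and $\frac1{25.976}-\frac\epsilon4$ (non-monotone), and guarantees only $|X_i|\ge\lfloor l_i/2\rfloor$. Without fairness bounds, the ratios $1/2$ and $0.48$ are known [Sakaue, 2017; Wang *et al.*, 2026]. This leaves open how much of the loss, in value and in fairness, is necessary.

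### 1.1 Our Contributions and Techniques

Call a $k$-set **almost fair** if it satisfies all bounds except possibly one lower bound $l_i$, for which $|X_i|\ge\lfloor l_i/2\rfloor$. Put $p=2-1/k$, and define $\tau_k>1$ and $\rho_k$ by

$$\int_1^{\tau_k}\frac{\theta^p-1}{(k-1)\theta^p+k}\,d\theta=1,\qquad \rho_k=\frac{k}{2k-1}\left(1-\tau_k^{-p}\right).\tag{1}$$

Then $\rho_k>\max\{\frac12,\frac k{2k-1}-\frac1{k^2}\}$. For example, $\rho_2\approx0.564$ and $\rho_3\approx0.551$.

- Our main result (Theorem 2) gives a fair $(\rho_k-\epsilon)$-approximation for monotone objectives and an almost fair $0.366$-approximation for non-monotone ones. It takes polynomial time if $k$ is fixed, or if every $l_i$ is at least $L=\Theta(\epsilon^{-2}\log(k/\epsilon))$.
- For arbitrary instances (Theorem 3), we give a fair $1/3$-approximation and an almost fair $(3/16-\epsilon)$-approximation, respectively.

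**Table 1:** Guarantees for FkSM, omitting $\epsilon$.

| Instances | Function | Source | Ratio | Lower bounds |
|---|---|---|---|---|
| All | Monotone | [Anonymous, n.d.] | $0.109$ | all halved |
| All | Monotone | Theorem 3 | $1/3$ | exact |
| Fixed $k$, or all $l_i\ge L$ | Monotone | Theorem 2 | $\rho_k>1/2$ | exact |
| All | Non-monotone | [Anonymous, n.d.] | $0.038$ | all halved |
| All | Non-monotone | Theorem 3 | $3/16$ | at most one halved |
| Fixed $k$, or all $l_i\ge L$ | Non-monotone | Theorem 2 | $0.366$ | at most one halved |

Known hardness results limit further progress. For $k\ge2$, beating $k/(2k-1)$ requires exponentially many queries even for monotone objectives without constraints [Chen, 2026]. Thus $\rho_k$ is optimal up to $1/k^2$. For non-monotone objectives, the case $k=1$ rules out ratios above $8/17$ [Feldman and Kuhnle, 2026]. It also shows that the exceptional label is needed in general: taking $l_1$ equal to the rank gives maximization over matroid bases, which admits no constant ratio [Vondrák, 2013].

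Our improvements concern value and fairness. We do not improve the query complexity.

**Our techniques.** For each fractional solution $x$ we construct a point $x^\circ$ whose value is at least $\rho f(\mathbf o)$ for every $k$-set $\mathbf o$, up to a term linear in $\mathbf o$. Online gradient ascent then eliminates the linear term. This is the upper-linearization method of [Pedramfar and Aggarwal, 2024], which [Aggarwal, 2026] applied to $k$-submodular functions under constraints on the support.

Support constraints allow mass to move between labels, whereas fairness bounds need not. Our new ingredient is a pair of linearizations with $0.59x\le x^\circ\le x$ in *every coordinate*. For arbitrary instances we instead adapt the residual random greedy algorithm of [Buchbinder *et al.*, 2014].

## 2 Related Work

**$k$-submodular maximization.** The unconstrained problem was studied in [Ward and Živný, 2016; Iwata *et al.*, 2016]. The latter obtained $k/(2k-1)$ for monotone functions, and [Soma, 2019] recovered this ratio online through linear optimization. We use the device, common to these works, of gradually transforming an optimum into the algorithm's solution. The multilinear extension and its rounding are developed in [Zhou *et al.*, 2025].

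For non-monotone functions under a matroid, recent ratios are $\sqrt2-1$ by random greedy [Chen *et al.*, 2026], $0.4456$ or more [Aggarwal, 2026], and $0.48$ [Wang *et al.*, 2026]. These results constrain only the support. With upper bounds on labels and no matroid, [Ohsaka and Yoshida, 2015] obtained $1/3$ for monotone functions, and [Spaeh *et al.*, 2025] obtained a non-monotone ratio tending to $0.1589$ for large bounds. [Zhu *et al.*, 2024] extended the ratio $1/3$ to two-sided bounds and a uniform matroid.

**Submodular maximization under fairness constraints.** For set functions, each element belongs to a fixed group. [El Halabi *et al.*, 2020] showed that the sets extendable to a fair set of bounded size form a matroid. General matroids are treated in [El Halabi *et al.*, 2024; Mahabadi *et al.*, 2025], whose constant ratios for arbitrary instances relax the lower bounds. In FkSM the algorithm chooses each element's label, and this freedom lets us repair lower bounds.

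## 3 Preliminaries

**$k$-submodular notations.** We view a $k$-set as a set of *pairs* $\langle e,i\rangle\in V\times[k]$ with distinct elements. Its elements form $supp(\mathbf x)$, and $\mathbf x(e)$ is the label of $e$, or $0$ if $e$ has none. We write $+$, $-$ and $\sqsubseteq$ for union, difference and inclusion. Deleting the pair on $e$, if there is one, gives $\mathbf x^{-e}$.

The meet $\mathbf x\sqcap\mathbf y$ is the intersection. The join $\mathbf x\sqcup\mathbf y$ is the union with doubly labelled elements removed. A function $f$ is $k$-submodular if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$. It is monotone if all marginals $\Delta_{e,i}f(\mathbf x)=f(\mathbf x+\langle e,i\rangle)-f(\mathbf x)$ are non-negative. The contraction $f(\mathbf g+\cdot)$ is again $k$-submodular.

**Lemma 1** ([Ward and Živný, 2016]). *A function is $k$-submodular if and only if it satisfies **orthant submodularity**, $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ for $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$, and **pairwise monotonicity**, $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ for $i\ne j$.*

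**Multilinear extension.** For $x\in\mathbb R_+^{V\times[k]}$, put $|x_e|=\sum_ix_{e,i}$ and $x(i)=\sum_ex_{e,i}$. On $\mathcal D=\{x\ge0:|x_e|\le1\ \forall e\}$, define $F(x)=\mathbb E f(\hat{\mathbf x})$, where each $e$ independently receives label $i$ with probability $x_{e,i}$.

We have $\partial_{e,i}F(x)=\mathbb E\,\Delta_{e,i}f(\hat{\mathbf x}^{-e})$. Hence $\partial_{e,i}F+\partial_{e,j}F\ge0$ for $i\neq j$, and for $x\le z$ in $\mathcal D$,

$$\nabla F(z)\le\nabla F(x),\qquad F(z)-F(x)\le\nabla F(x)\cdot(z-x).\tag{2}$$

The indicator vector of a $k$-set $\mathbf o$ is written $o$, and $\mathbf 1_{e,i}$ is a unit vector.

**Matroids.** Let $r$ be the rank of $\mathcal M$, $P(\mathcal M)$ its independence polytope, and $\mathcal M/C$ its contraction by $C$. The $k$-sets with independent support form a matroid on $V\times[k]$, obtained by making $k$ parallel copies of each element. For $I\subseteq[k]$ and an integer $R\ge\sum_{i\in I}l_i$, the family

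$$\mathcal F(I,R)=\Big\{X\subseteq V\times I:\ |X_i|\le u_i\ \forall i\in I,\ \ \sum_{i\in I}\max\{|X_i|,l_i\}\le R\Big\}$$

is also a matroid [El Halabi *et al.*, 2020].

**Problem definition.** Both $f$ and $\mathcal M$ are given by oracles. A $k$-set is *feasible* if it is fair and has independent support. We assume that one exists, and write $\mathrm{OPT}$ for the best feasible value. All ratios compare the expected value of the output with $\mathrm{OPT}$.

A $k$-set is *extendable* if it is contained in a feasible one. Equivalently, it has independent support and belongs to $\mathcal F([k],r)$. We delete all loops and all labels that no feasible solution uses, so every single pair is extendable. The proofs need only that at most $k$ labels remain.

Let $M=\max\{f(\mathbf x):|\mathbf x|\le1\}$. Orthant submodularity gives $f(\mathbf x)\le\max\{1,|\mathbf x|\}M$. We exclude the trivial cases $r=0$ and $M=0$.

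The next four lemmas are proved in the Appendix. Lemma 3 extends a lemma of [Buchbinder *et al.*, 2014] to $k$ labels. Lemma 4 combines [Chekuri *et al.*, 2010] with the label sampling of [Zhou *et al.*, 2025].

**Lemma 2.** *For independent sets $A,B$ of a matroid, there is a partial injection $\pi:A\to B$ fixing $A\cap B$ such that $B-\pi(a)+a$ is independent for all $a\in A$. (Nothing is removed if $\pi(a)$ is undefined.) If $A$ and $B$ are bases, then $\pi$ is a bijection.*

**Lemma 3.** *Let $\mathbf y$ be a random $k$-set containing each pair with probability at most $\gamma$.*

*(a) If $supp(\mathbf y)$ always avoids $supp(\mathbf x)$, then $\mathbb Ef(\mathbf x+\mathbf y)\ge(1-\gamma)f(\mathbf x)$.*

*(b) If always $\mathbf y\sqsubseteq\mathbf x$, then $\mathbb Ef(\mathbf x-\mathbf y)\ge(1-\gamma)f(\mathbf x)$.*

**Lemma 4.** *If $(|x_e|)_e\in P(\mathcal M)$, one can sample in polynomial time a $k$-set $\mathbf s$ with independent support such that $\mathbb Ef(\mathbf s)\ge F(x)$ and*

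$$\Pr[|S_i|\ge(1+t)\mu]\le \mathrm e^{-\mu t^2/(2+t)}\quad(\mu\ge x(i),\ t>0),$$
$$\Pr[|S_i|\le(1-t)\mu]\le \mathrm e^{-\mu t^2/2}\quad(\mu\le x(i),\ 0<t<1).$$

**Lemma 5.** *A polynomial-time procedure* Complete *extends any extendable $\mathbf x$ to an almost fair $k$-set with independent support and expected value at least $(1-\gamma)f(\mathbf x)$, where*

$$\gamma=\frac{\max_i(\lfloor l_i/2\rfloor-|X_i|)^+}{r-|\mathbf x|}\le\frac12\qquad(0/0=0).$$

*If $f$ is monotone, the result is fair and has value at least $f(\mathbf x)$.*

Let $\mathbf x^*$ attain $M$. Algorithms 2 and 3 keep Complete$(\mathbf x^*)$ as a possible output. If $M>\mathrm{OPT}$, then $f$ is non-monotone and this output already achieves the ratio $1/2$. **Their analyses therefore assume $M\le\mathrm{OPT}$.**

## 4 Algorithm for the fractional FkSM problem

This section presents the subroutine Frac$k$Sub (Algorithm 1). A **$\rho$-linearization** assigns to every $x\in\mathcal D$ a point $x^\circ$ and a vector $W(x)$ such that

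$$0.59\,x\le x^\circ\le x,\qquad F(x^\circ)\ge\rho f(\mathbf o)-W(x)\cdot(o-x)\quad\text{for every $k$-set }\mathbf o.\tag{3}$$

The algorithm runs projected ascent along estimates of $W$ and returns a random iterate.

> **Algorithm 1: Frac$k$Sub**
>
> **Input:** $f$ with values in $[0,nM]$, a polytope $P\subseteq\mathcal D$, $\delta>0$
>
> 1. $D\leftarrow\sqrt{2n}$, $G\leftarrow3nM\sqrt{nk}$, $N\leftarrow\lceil18n^4k/\delta^2\rceil$; choose $x_1\in P$
> 2. **for** $j=1,\dots,N$ **do**
> 3. &emsp; draw an unbiased estimate $\hat W_j$ of $W(x_j)$
> 4. &emsp; $x_{j+1}\leftarrow$ the Euclidean projection of $x_j+\frac{D}{G\sqrt N}\hat W_j$ onto $P$
> 5. **return** $(x_j,x_j^\circ)$ for a uniformly random $j\in[N]$

**Theoretical Analysis.** Lemma 6 builds $x^\circ$ in two phases. The first removes from the comparison solution all but one possible label of each element. Its element-by-element accounting has the form used in [Aggarwal, 2026]. What remains is an ordinary submodular problem. The second phase applies to it the exponential linearization of [Lu *et al.*, 2026], a counterpart of measured continuous greedy [Feldman *et al.*, 2011].

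**Lemma 6.** *Every non-negative $k$-submodular function has a $\rho_*$-linearization, where $\rho_*=\frac{10}{11}\mathrm e^{-10/11}>0.366$.*

*Proof.* Let $c=11/10$ and $T=1/c$. For an element $e$, let $d$ be a label maximizing $x_{e,d}$, and put $q=x_{e,d}$ and $\sigma=|x_e|-q$. We attach the subscript $e$ to these quantities when needed.

Call $e$ *balanced* if $q\le\sigma$. In that case set $\xi_e=x_e$ and $\kappa=1$. Otherwise call $e$ *skewed*, set $\xi_{e,j}=x_{e,j}$ for $j\ne d$, and put

$$\eta=\frac{(2q-1)^+}{c+1-q},\qquad \xi_{e,d}=(1+\eta)\sigma,\qquad \kappa=\frac{(1+(c+1)\eta)\sigma}{q}.$$

A skewed element satisfies

$$|\xi_e|\le\kappa\le1,\qquad 0.59\,q\kappa\le\xi_{e,d}\le q\kappa,\qquad(1-q)\eta\le c-1.\tag{4}$$

For $q\le1/2$ this is immediate from $\eta=0$. For $q>1/2$ we check the three claims in turn.

- We have $1+(c+1)\eta=q(2+\eta)$. Hence $\kappa=(2+\eta)\sigma=|\xi_e|\le(2+\eta)(1-q)\le1$, using $\eta(1-q)\le2q-1$.
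- Since $\eta\le1/c$, the ratio $\xi_{e,d}/(q\kappa)$ lies between $\frac{c+1}{2c+1}=\frac{21}{32}$ and $1$.
- The last claim is equivalent to $20q^2-31q+12.1\ge0$, and this quadratic has discriminant $-7$.

The first two claims of (4) also hold for balanced elements.

**Phase 1.** Put $\kappa_{e,d_e}=\kappa_e$, and $\kappa_{e,j}=1$ for $j\ne d_e$. For $t\in[0,1]$, let

$$z(t)=t\xi+\sum_{\langle e,i\rangle\in\mathbf o}(1-t\kappa_{e,i})\mathbf 1_{e,i}.$$

By (4), $z(t)\in\mathcal D$ and $z(t)\ge t\xi$. Fix $e$ and $t$, and write $a_i=\partial_{e,i}F(z(t))$ and $y_i=\partial_{e,i}F(t\xi)$. Then $a\le y$ by (2).

If $\mathbf o(e)=i$, the contribution of $e$ to $-\frac{d}{dt}F(z(t))$ is $\kappa_{e,i}a_i-\xi_e\cdot a$, where the first term is absent for $i=0$. We bound it by a number $\Lambda_e(i)$ that does not otherwise depend on $\mathbf o$, in such a way that

$$\bar\Lambda_e:=(1-|x_e|)\Lambda_e(0)+\sum_ix_{e,i}\Lambda_e(i)\le c\;\xi_e\cdot y.\tag{5}$$

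**Case 1: $e$ is balanced.** By pairwise monotonicity, at most one entry of $a$ is negative, and every other entry is then at least its absolute value. No label carries more than half of $\xi_e$, so $\xi_e\cdot a\ge0$. Likewise $\xi_e\cdot y\ge0$. We may thus take $\Lambda_e(0)=0$ and $\Lambda_e(i)=y_i$. Then $\bar\Lambda_e=\xi_e\cdot y$, and (5) holds.

**Case 2: $e$ is skewed.** Let $\alpha=\sum_{j\ne d}x_{e,j}a_j$ and $Y=\sum_{j\ne d}x_{e,j}y_j$, so that $\alpha\le Y$. Pairwise monotonicity gives $\sigma a_d+\alpha\ge0$ and $\sigma y_d+Y\ge0$. Consequently,

$$-\xi_e\cdot a=-(1+\eta)\sigma a_d-\alpha\le\eta\alpha\le\eta Y,$$
$$\kappa a_d-\xi_e\cdot a\le(\kappa-\eta\sigma)a_d\le(\kappa-\eta\sigma)y_d.$$

The last step uses $\kappa\ge(2+\eta)\sigma$. Take $\Lambda_e(0)=\eta Y$, $\Lambda_e(d)=(\kappa-\eta\sigma)y_d$, and $\Lambda_e(j)=y_j+\eta Y$ for the other labels. Then

$$\bar\Lambda_e=\big(1+(c+1-q)\eta\big)\sigma y_d+\big(1+(1-q)\eta\big)Y.$$

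Since $\xi_e\cdot y=(1+\eta)\sigma y_d+Y$, we obtain

$$c\,\xi_e\cdot y-\bar\Lambda_e=\big(c-1-(1-q)\eta\big)(\sigma y_d+Y)\ge0,$$

which is (5).

Now define $W^{(1)}_{e,i}=\int_0^1(\Lambda_e(i)-\Lambda_e(0))\,dt$, and observe that

$$\Lambda_e(\mathbf o(e))=\bar\Lambda_e+\sum_i(\Lambda_e(i)-\Lambda_e(0))(o_{e,i}-x_{e,i}).$$

Sum over $e$, apply (5) and integrate over $t$. As $f(\mathbf 0)\ge0$, this gives

$$f(\mathbf o)-F(z(1))\le cF(\xi)+W^{(1)}\cdot(o-x).\tag{6}$$

**Phase 2.** Put $\omega_e=1-|\xi_e|$ and $\beta_e=(1-\kappa_e)/\omega_e\in[0,1]$, with $0/0=0$. For $w\in[0,1]^V$, let

$$H(w)=F\Big(\xi+\sum_e\omega_ew_e\mathbf 1_{e,d_e}\Big).$$

By (2), $H$ is the multilinear extension of a non-negative submodular set function. Define

$$b_e=\beta_eo_{e,d_e},\qquad\lambda_e=\beta_eq_e,\qquad w_e(t)=1-\mathrm e^{-t\lambda_e},\qquad x^\circ=\xi+\sum_e\omega_ew_e(T)\mathbf 1_{e,d_e}.$$

Then $H(0)=F(\xi)$, $H(b)=F(z(1))$ and $H(w(T))=F(x^\circ)$.

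Concavity gives $0.59\lambda_e\le(1-\mathrm e^{-T})\lambda_e\le w_e(T)\le\lambda_e$. Also $\omega_e\lambda_e=q_e(1-\kappa_e)$. Together with (4), this proves $0.59x\le x^\circ\le x$.

Write $w=w(t)$, and let $\odot$ denote the coordinatewise product. The vector $w+(1-w)\odot b$ describes the union of independent samples from $w$ and $b$. Since $w_e\le1-\mathrm e^{-t}$, (2) and Lemma 3(a), both applied with one label, give

$$H(w)+\nabla H(w)\cdot((1-w)\odot b)\ge H(w+(1-w)\odot b)\ge \mathrm e^{-t}H(b).$$

Because $\dot w=(1-w)\odot\lambda$, it follows that

$$\frac d{dt}\big(\mathrm e^tH(w)\big)\ge H(b)-\mathrm e^t\,\nabla H(w)\cdot((1-w)\odot(b-\lambda)).$$

Let $W^{(2)}_{e,d_e}=\int_0^T\mathrm e^t\beta_e(1-w_e)\partial_eH(w)\,dt$, with all other entries zero. Integrating, and then using (6) and $cT=1$, we obtain

$$\mathrm e^TF(x^\circ)\ge F(\xi)+TF(z(1))-W^{(2)}\cdot(o-x)\ge Tf(\mathbf o)-(TW^{(1)}+W^{(2)})\cdot(o-x).$$

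Thus (3) holds with $W=\mathrm e^{-T}(TW^{(1)}+W^{(2)})$, which does not depend on $\mathbf o$. □

For monotone functions we can take $x^\circ=x$. The ratio exceeds $1/2$ because we approach $x$ along a curved path, on which smaller coordinates grow faster relative to their size.

**Lemma 7.** *Every non-negative monotone $k$-submodular function has a $\rho_k$-linearization with $x^\circ=x$. Moreover, $\rho_k>\max\{\frac12,\frac k{2k-1}-\frac1{k^2}\}$.*

*Proof.* Write $\tau=\tau_k$. For $0\le t\le t_1=1-1/\tau$, put

$$\theta=\tau(1-t),\qquad B=\frac{1-\theta^{-p}}p,\qquad A=1-B,\qquad R=A+\frac Bk.$$

The function $B$ decreases from $\rho_k$ to $0$, and $-(1-t)\dot B=\theta^{-p}=1-pB$. Hence

$$-(1-t)\dot B+B=R.\tag{7}$$

Define a path by $v(0)=0$ and $\dot v_s=Rx_s/(A+Bx_s)$ for each pair $s$. Equivalently,

$$A\dot v_s=x_s(R-B\dot v_s).\tag{8}$$

The map $q\mapsto q/(A+Bq)$ is increasing and concave. Jensen's inequality therefore gives $\sum_i\dot v_{e,i}\le R/(A+B/k)=1$. Also $v(t_1)\le x$, because $\dot v_s\le x_sR/A$ and, by (1),

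$$\int_0^{t_1}\frac RA\,dt=t_1+\int_0^{t_1}\frac B{kA}\,dt=1-\frac1\tau+\frac1\tau\int_1^\tau\frac{\theta^p-1}{(k-1)\theta^p+k}\,d\theta=1.$$

Let $z=v+(1-t)o$. This point lies in $\mathcal D$ because $|v_e|\le t$. With $y=\nabla F(v)$ we have $0\le\nabla F(z)\le y$. Since $0\le\dot v_s\le1$,

$$\frac d{dt}F(z)\ge-\sum_so_s(1-\dot v_s)y_s,\qquad F(z)-F(v)\le(1-t)\sum_so_sy_s.$$

Consider $\Psi=AF(v)+BF(z)$. Using $\dot B\le0$, (7) and (8),

$$\begin{aligned}\dot\Psi&=\dot B\,(F(z)-F(v))+A\,y\cdot\dot v+B\frac d{dt}F(z)\\&\ge\sum_s\big(A\dot v_s-o_s(R-B\dot v_s)\big)y_s\\&=\sum_s(x_s-o_s)(R-B\dot v_s)y_s.\end{aligned}$$

We have $\Psi(0)\ge\rho_kf(\mathbf o)$ and $\Psi(t_1)=F(v(t_1))\le F(x)$. Integration proves (3) with $W_s=\int_0^{t_1}(R-B\dot v_s)y_s\,dt$.

It remains to bound $\rho_k$. The integrand in (1) is strictly increasing and equals $1/k$ at $\theta^p=2k$. If $\tau^p\le2k$, then (1) forces $\tau>k+1$, so $\tau^p>1+pk=2k$, a contradiction. Hence $\tau^p>2k$, which gives $\rho_k>1/2$.

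The second bound is trivial for $k=1$. For $k\ge2$ the integrand is below $1/(k-1)$, so $\tau>k$ and $\frac k{2k-1}-\rho_k<\frac23k^{1/k}k^{-2}<k^{-2}$. □

From now on, $\rho$ denotes $\rho_k$ in the monotone case and $\rho_*$ otherwise.

**Theorem 1.** *Let $P\subseteq\mathcal D$ be a non-empty rational polytope with a polynomial-time separation oracle. Algorithm 1 has the following properties.*

- *It returns $x\in P$ and $x^\circ$ with $0.59x\le x^\circ\le x$.*
- *For every $k$-set $\mathbf o$ with $o\in P$, we have $\mathbb EF(x^\circ)\ge\rho f(\mathbf o)-\delta M$.*
- *Its running time is polynomial in the input size and $1/\delta$.*

*Proof.* In both lemmas, each entry of $W$ is an integral of an explicit linear combination of partial derivatives of $F$. Sampling the integration variable and a $k$-set gives an unbiased estimate of absolute value at most $3nM$. Thus $\|\hat W_j\|\le G$, and $P$ has diameter at most $D$.

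The regret bound for projected gradient ascent [Zinkevich, 2003] gives

$$\sum_j\hat W_j\cdot(o-x_j)\le DG\sqrt N\le\delta MN.$$

Take expectations and average (3) over $j$ to obtain the second claim. The first claim is part of (3). The projections are convex quadratic programs, solvable by the ellipsoid method. □

We suppress numerical errors. Inverse-polynomial precision in the coefficients suffices, and $x^\circ$ is rounded downwards.

## 5 Algorithm for FkSM with few small lower bounds

Round$k$Sub (Algorithm 2) turns Theorem 1 into an integral guarantee. Like the rounding for matroids with knapsacks in [Chekuri *et al.*, 2010], it combines enumeration with concentration.

In **Phase 1**, the algorithm guesses the components of an optimum that have fewer than $L$ elements, and treats the other labels fractionally. In **Phase 2**, it trims and completes a rounded solution. The value of a rounded solution may be correlated with its violation of the bounds. We therefore select a solution by its value divided by a penalty $\Theta$, which measures the cost of repairing it.

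> **Algorithm 2: Round$k$Sub**
>
> **Input:** an FkSM instance, $\epsilon\in(0,1)$
>
> 1. $\delta\leftarrow\epsilon/20$, $L\leftarrow\lceil4\delta^{-2}\ln(k/\delta)\rceil$, $K\leftarrow\lceil2n^2\delta^{-2}\ln(2/\delta)\rceil$; record Complete$(\mathbf x^*)$
> 2. **for** each $J\subseteq\{i:l_i<L\}$ and each $k$-set $\mathbf g$ with labels in $J$, independent support, and $l_i\le|G_i|\le\min\{u_i,L-1\}$ for $i\in J$ **do**
> 3. &emsp; $P\leftarrow$ the set of $x\ge0$ on $(V\setminus supp(\mathbf g))\times([k]\setminus J)$ with $(|x_e|)_e\in P(\mathcal M/supp(\mathbf g))$ and $\max\{l_i,L\}\le x(i)\le u_i$ for $i\notin J$; skip this guess if $P=\emptyset$
> 4. &emsp; **for** $K$ independent trials **do**
> 5. &emsp;&emsp; $(x,x^\circ)\leftarrow$ Frac$k$Sub$(f(\mathbf g+\cdot),P,\delta)$; round $x^\circ$ to $\mathbf s$ by Lemma 4
> 6. &emsp;&emsp; $\Theta_0\leftarrow\max\{1,\max_{i\notin J}|S_i|/x(i)\}$
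> 7. &emsp;&emsp; $\Theta\leftarrow2\Theta_0$ if $|S_i|<x(i)/2$ for some $i\notin J$; otherwise $\Theta\leftarrow\Theta_0$
> 8. &emsp; keep the trial maximizing $f(\mathbf g+\mathbf s)/\Theta$
> 9. &emsp; for $i\notin J$, let $S'_i$ be a uniformly random subset of $S_i$ of size $\min\{|S_i|,\lfloor x(i)\rfloor\}$
> 10. &emsp; record Complete$(\mathbf g+\mathbf s')$
> 11. **return** the best recorded solution

**Theorem 2.** *Let $\nu$ be the number of labels with $l_i<L$. Algorithm 2 returns a $k$-set with independent support and has the following properties.*

- *For monotone $f$, the output is fair and the ratio is $\rho_k-\epsilon$.*
- *For non-monotone $f$, the output is almost fair and the ratio is $\frac{10}{11}\mathrm e^{-10/11}-\epsilon$.*
- *The running time is $(n+1)^{O(\nu L)}\,\mathrm{poly}(n,k,1/\epsilon)$. This is polynomial for fixed $k$ and $\epsilon$, and for arbitrary $k$ when $\nu=0$.*

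*Proof.* There are at most $2^\nu(n+1)^{\nu L}$ guesses, which gives the running time.

**Feasibility.** The support of $\mathbf g+\mathbf s'$ is independent. For $i\notin J$ we have $\max\{|S'_i|,l_i\}\le x(i)\le u_i$, and $|\mathbf g|+\sum_{i\notin J}x(i)\le r$. Thus $\mathbf g+\mathbf s'$ is extendable, and Lemma 5 gives the fairness claims.

**Cost of the repair.** Condition on the trial kept in Line 8. Since $x(i)\ge L\ge1/\delta$, Line 9 keeps each pair with probability at least $(1-\delta)/\Theta_0$. If $\Theta=\Theta_0$, then $|S'_i|\ge l_i/2$ for all $i\notin J$, and Complete loses nothing. Otherwise it retains at least half of the value in expectation. By Lemma 3(b), the recorded solution has expected value at least

$$(1-\delta)\,f(\mathbf g+\mathbf s)/\Theta.\tag{9}$$

**Expected penalty.** Consider one trial and condition on $x$. Since $x^\circ(i)\le x(i)$, Lemma 4 gives $\Pr[\Theta_0\ge1+t]\le k\,\mathrm e^{-L\delta t/3}$ for $t\ge\delta$. Therefore

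$$\mathbb E\Theta_0\le1+\delta+\frac{3k}{L\delta}\mathrm e^{-L\delta^2/3}\le1+2\delta.$$

Let $E$ be the event that Line 7 doubles the penalty. We have $x^\circ(i)\ge0.59x(i)$ and $0.59(1-\delta)>1/2$. Lemma 4 thus gives $\Pr[E]\le k\,\mathrm e^{-L\delta^2/4}\le\delta$. As $\Theta\le2\Theta_0-1+\mathbf 1_E$, we obtain $\mathbb E\Theta\le1+5\delta$.

**Approximation ratio.** Let $\mathbf o$ be optimal. Consider the guess in which $J=\{i:|O_i|<L\}$ and $\mathbf g$ is the restriction of $\mathbf o$ to $J$. The indicator of $\mathbf o-\mathbf g$ lies in $P$. By Theorem 1 and Lemma 4, each trial satisfies $\mathbb Ef(\mathbf g+\mathbf s)\ge(\rho-\delta)\mathrm{OPT}$.

The values lie in $[0,nM]$ and the penalties in $[1,2n]$. By Hoeffding's inequality, with probability at least $1-\delta$ the trials have average value at least $(\rho-2\delta)\mathrm{OPT}$ and average penalty at most $1+6\delta$. The largest ratio in Line 8 is at least the ratio of these averages. By (9), the expected value of the output is at least

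$$\frac{(1-\delta)^2(\rho-2\delta)}{1+6\delta}\,\mathrm{OPT}\ge(\rho-\epsilon)\mathrm{OPT}.\qquad\square$$

**Remark.** Guessing is also unnecessary when all $l_i=0$ and all $u_i\ge L$. Take $J=\emptyset$, omit the lower constraints from $P$, replace $x(i)$ by $u_i$ in Lines 6 and 9, and never double the penalty. The same proof gives both ratios in polynomial time for arbitrary $k$.

## 6 Algorithm for the general FkSM problem

We now drop all assumptions on $k$ and the bounds. For monotone $f$, we run the greedy algorithm of [Zhu *et al.*, 2024] on our extendable $k$-sets. It starts from $\mathbf 0$ and adds a pair of largest marginal gain that preserves extendability, until no such pair exists. Its analysis is a direct extension of theirs and that of [Ohsaka and Yoshida, 2015].

For non-monotone $f$ we use Rand$k$Sub (Algorithm 3). Let $\delta=\epsilon/2$ and $\zeta=\frac2\delta\mathrm e^{-\delta^2r/64}$. We assume

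$$r\ge8/\delta\qquad\text{and}\qquad\zeta r^2\le\delta.\tag{10}$$

Otherwise $r=O(\delta^{-2}\log(1/\delta))$, and we solve the instance by enumeration.

Call a label, and each pair carrying it, *big* if $l_i\ge\delta r$ and *small* otherwise. There are at most $1/\delta$ big labels. We guess their sizes $n_i$ in an optimum and let $\mathcal F=\mathcal F(I,\,r-\sum_{i\text{ big}}n_i)$, where $I$ is the set of small labels.

The algorithm maintains an independent set $C$ of processed elements and a $k$-set $\mathbf s$ supported in $C$. Put $N=r-|C|$. A $k$-set $\mathbf b$ on $V\setminus C$ is a **candidate** if:

- **(C1)** $supp(\mathbf b)$ is independent in $\mathcal M/C$;
- **(C2)** the small pairs of $\mathbf s+\mathbf b$ are independent in $\mathcal F$;
- **(C3)** $\big||B_i|/N-n_i/r\big|\le\delta/4$ for every big label $i$.

> **Algorithm 3: Rand$k$Sub**
>
> **Input:** an FkSM instance satisfying (10)
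>
> 1. $m\leftarrow\lfloor r/2\rfloor$; record Complete$(\mathbf x^*)$
> 2. **for** all integers $n_i\in[l_i,u_i]$ ($i$ big) with $\sum_{i\text{ big}}n_i+\sum_{i\text{ small}}l_i\le r$ **do**
> 3. &emsp; $C\leftarrow\emptyset$, $\mathbf s\leftarrow\mathbf 0$
> 4. &emsp; **repeat** $m$ times
> 5. &emsp;&emsp; $\mathbf b\leftarrow$ a candidate maximizing $\sum_{\langle e,i\rangle\in\mathbf b}\Delta_{e,i}f(\mathbf s)$
> 6. &emsp;&emsp; extend $supp(\mathbf b)$ to a base $Q$ of $\mathcal M/C$, and draw $e\in Q$ uniformly
> 7. &emsp;&emsp; $C\leftarrow C+e$; **if** $\mathbf b(e)\ne0$ **then** $\mathbf s\leftarrow\mathbf s+\langle e,\mathbf b(e)\rangle$
> 8. &emsp; **if** $\mathbf s$ is extendable **then** record Complete$(\mathbf s)$
> 9. **return** the best recorded solution

A candidate always exists. Since $N\ge r/2\ge4/\delta$, we may give each big label $\lfloor Nn_i/r\rfloor$ elements of a base of $\mathcal M/C$ and use no small label.

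To implement Line 5, enumerate the sizes $|B_i|$ allowed by (C3). Each choice is a weighted matroid intersection problem. One matroid expresses (C1). The other is the direct sum of a contraction of $\mathcal F$ and one uniform matroid for each big label. A sufficiently large bonus on big pairs forces the chosen sizes whenever they are attainable.

**Theoretical Analysis.** Lemma 8 bounds the total harm done by inserting the pairs of one $k$-set into another, even when their labels conflict.

**Lemma 8.** *For all $k$-sets $\mathbf z$ and $\mathbf b$,*

$$\sum_{\langle e,i\rangle\in\mathbf b-\mathbf z}\Delta_{e,i}f(\mathbf z^{-e})\ge-f(\mathbf z).$$

*Proof.* Let $\mathbf v$ consist of $\mathbf z$ and the pairs of $\mathbf b$ whose elements are outside $supp(\mathbf z)$. By orthant submodularity, the terms of these pairs sum to at least $f(\mathbf v)-f(\mathbf z)$.

Every other term has $\mathbf z(e)\notin\{0,i\}$, so Lemma 1 gives

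$$\Delta_{e,i}f(\mathbf z^{-e})\ge\Delta_{e,i}f(\mathbf v^{-e})\ge f(\mathbf v^{-e})-f(\mathbf v).$$

Let $\mathbf v'$ be $\mathbf v$ with all these conflicting elements deleted. By orthant submodularity, their terms sum to at least $f(\mathbf v')-f(\mathbf v)\ge-f(\mathbf v)$. Adding the two bounds proves the lemma. □

Fix an optimum $\mathbf o$ and the guess $n_i=|O_i|$. Let $C_j$ and $\mathbf s_j$ be the state after $j$ steps. We define a **transformation** that produces $k$-sets $\mathbf o=\mathbf o_0\sqsupseteq\mathbf o_1\sqsupseteq\cdots$, where $\mathbf o_j$ satisfies (C1) and (C2) in that state.

Extend $supp(\mathbf o_j)$ to a base $Q'$ of $\mathcal M/C_j$. Lemma 2 gives a bijection $\pi:Q\to Q'$. Applied to $\mathcal F$ contracted by the small pairs of $\mathbf s_j$, it also gives a partial injection $\pi'$ from the small pairs of $\mathbf b$ to those of $\mathbf o_j$. When $e$ is drawn, obtain $\mathbf o_{j+1}$ from $\mathbf o_j$ by deleting:

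- the pair on the element $\pi(e)$, if there is one;
- the pair $\pi'(\langle e,\mathbf b(e)\rangle)$, if it is defined.

By Lemma 2, (C1) and (C2) are preserved. In particular, if $e\in supp(\mathbf o_j)$, then $\pi(e)=e$ and its pair is deleted. Put $\mathbf z_j=\mathbf s_j+\mathbf o_j$.

Lemma 9 shows that $\mathbf o_j$ is usually a candidate and that $\mathbf z_j$ keeps much of the optimal value.

**Lemma 9.** *For $j\le m$, the $k$-set $\mathbf o_j$ violates (C3) with probability at most $\zeta$, and*

$$\mathbb Ef(\mathbf z_j)\ge\frac{(r-j)(r-j-1)(r-j-2)}{r(r-1)(r-2)}\,\mathrm{OPT}.$$

*Proof.* Condition on the first $j<m$ steps, and let $N=r-j$.

Big pairs are deleted only through $\pi$. Each is deleted with probability exactly $1/N$, and at most one is deleted per step. For a big label $i$, the sequence $|(\mathbf o_j)_i|/(r-j)$ is therefore a martingale starting at $n_i/r$. Its increments have absolute value at most $1/(N-1)\le2/r$. Azuma's inequality bounds the probability of a deviation above $\delta/4$ by $2\mathrm e^{-\delta^2r/64}$. A union bound over the big labels proves the first claim.

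For the second claim, let $\mathbf d=\mathbf z_j-\mathbf z_{j+1}$. Since $\pi$ and $\pi'$ are injective, each pair belongs to $\mathbf d$ with probability at most $2/N$. Lemma 3(b) gives $\mathbb Ef(\mathbf z_j-\mathbf d)\ge(1-2/N)f(\mathbf z_j)$.

If the step adds a pair $\langle e,i\rangle\in\mathbf b-\mathbf z_j$, then $\mathbf z_j-\mathbf d\sqsubseteq\mathbf z_j^{-e}$. Hence

$$f(\mathbf z_{j+1})\ge f(\mathbf z_j-\mathbf d)+\Delta_{e,i}f(\mathbf z_j^{-e}).$$

In every other case $\mathbf z_{j+1}=\mathbf z_j-\mathbf d$. Each pair of $\mathbf b$ is drawn with probability $1/N$, so Lemma 8 yields $\mathbb Ef(\mathbf z_{j+1})\ge(1-3/N)f(\mathbf z_j)$. Multiplying these factors proves the claim. □

**Theorem 3.** *For every FkSM instance and $\epsilon\in(0,1)$, the algorithms of this section return a $k$-set with independent support and have the following properties.*

- *For non-monotone $f$, the output is almost fair and the ratio is $\frac3{16}-\epsilon$. The running time is $(nk)^{O(\epsilon^{-2}\log(2/\epsilon))}$.*
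- *For monotone $f$, the output is fair and the ratio is $\frac13$. The algorithm is deterministic and uses $O(nkr)$ queries.*

*Proof.* **Non-monotone case.** The running time covers both the enumeration used when (10) fails and the $r^{O(1/\delta)}$ matroid intersections of Algorithm 3. The fairness claim follows from Lemma 5.

If $\mathbf o_j$ is a candidate, orthant submodularity shows that the sum maximized in Line 5 is at least $f(\mathbf z_j)-f(\mathbf s_j)$. The expected gain of the step is this sum divided by $r-j$. If $\mathbf o_j$ is not a candidate, we use only that all values involved lie in $[0,rM]$. By Lemma 9,

$$\mathbb Ef(\mathbf s_{j+1})\ge\Big(1-\frac1{r-j}\Big)\mathbb Ef(\mathbf s_j)+\frac{\mathbb Ef(\mathbf z_j)}{r-j}-\zeta rM.$$

Unrolling this recurrence and applying Lemma 9 again,

$$\begin{aligned}\mathbb Ef(\mathbf s_m)+m\zeta rM&\ge\sum_{j=0}^{m-1}\frac{(r-m)\,\mathbb Ef(\mathbf z_j)}{(r-j)(r-j-1)}\\&\ge\frac{m(r-m)(2r-m-3)}{2r(r-1)(r-2)}\,\mathrm{OPT}\ge\frac3{16}\,\mathrm{OPT}.\end{aligned}\tag{11}$$

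The last step uses $m(r-m)\ge r(r-1)/4$ and $2r-m-3\ge\frac32(r-2)$.

We next bound the loss in Line 8. By (C3), each step adds the big label $i$ with conditional probability within $\delta/4$ of $n_i/r$. Apply Azuma's inequality with deviation $\delta r/8$. With probability at least $1-\zeta$,

$$\big||(\mathbf s_m)_i|-n_im/r\big|\le\delta r/4\quad\text{for all big }i.$$

On this event $|(\mathbf s_m)_i|\le n_i$ for all big $i$. The small pairs of $\mathbf s_m$ are independent in $\mathcal F$, so $\mathbf s_m$ is extendable.

On the same event, a big label falls short of $\lfloor l_i/2\rfloor$ by at most $\frac12+\frac{\delta r}4\le\frac{\delta r}2$. A small label falls short by at most $\delta r/2$ by definition. Since $r-|\mathbf s_m|\ge r/2$, Lemma 5 applies with $\gamma\le\delta$.

The complementary event contributes at most $\zeta rM$ to $\mathbb Ef(\mathbf s_m)$. By (10) and (11), the expected value of the output is at least

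$$(1-\delta)\Big(\frac3{16}\mathrm{OPT}-(m+1)\zeta rM\Big)\ge\Big(\frac3{16}-\epsilon\Big)\mathrm{OPT}.$$

**Monotone case.** Let $\mathbf s_j$ now denote the greedy iterates. We maintain an extendable $\mathbf z_j\sqsupseteq\mathbf s_j$, starting from $\mathbf z_0=\mathbf o$.

Extendable $k$-sets are the common independent sets of two matroids. Adding the next greedy pair to $\mathbf z_j$ creates at most one circuit in each. Such a circuit meets $\mathbf z_j-\mathbf s_{j+1}$, because $\mathbf s_{j+1}$ is extendable. Deleting at most two pairs therefore gives an extendable $\mathbf z_{j+1}\sqsupseteq\mathbf s_{j+1}$.

Each deleted pair was available to the greedy step. Monotonicity and orthant submodularity give

$$f(\mathbf z_j)-f(\mathbf z_{j+1})\le2\big(f(\mathbf s_{j+1})-f(\mathbf s_j)\big).$$

The final solution $\mathbf s$ is a maximal extendable $k$-set, so it is feasible and equals the final $\mathbf z_j$. Summing over $j$ gives $\mathrm{OPT}\le3f(\mathbf s)$. There are at most $r$ steps, each using $O(nk)$ queries. □

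## 7 Conclusions

For fixed $k$ and monotone objectives, imposing a matroid and exact fairness costs at most $1/k^2$ in the ratio relative to the bound $k/(2k-1)$. For non-monotone objectives, the ratio $0.366$ is attainable while relaxing only one lower bound. We have not determined the exact optimal ratios. It also remains open whether the ratios of Theorem 2 can be reached in polynomial time when $k$ is unbounded and the bounds are small.

## Appendix

### A Deferred Proofs of Lemmas

*Proof of Lemma 2.* Extend $A$ and $B$ to bases $A'$ and $B'$. By [Brualdi, 1969], there is a bijection $\pi:A'\to B'$ fixing $A'\cap B'$ such that every $B'-\pi(a)+a$ is a base. Restrict $\pi$ to those $a\in A$ with $\pi(a)\in B$. □

*Proof of Lemma 3.* For (a) we use uncrossing. Let $h=f(\mathbf x+\cdot)$. Consider all distributions of $\mathbf y$ in which each pair has probability at most $\gamma$. By compactness, choose one that minimizes $\mathbb Eh(\mathbf y)$, then minimizes $\mathbb E|\mathbf y|$, and then maximizes $\mathbb E|\mathbf y|^2$.

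Suppose that two incomparable $k$-sets have positive probability. Move a small equal mass from them to their meet and join. Neither $\mathbb Eh(\mathbf y)$ nor any pair probability increases. If the two $k$-sets give some element different non-zero labels, then $\mathbb E|\mathbf y|$ decreases. Otherwise $\mathbb E|\mathbf y|$ is unchanged and $\mathbb E|\mathbf y|^2$ increases. Both outcomes contradict the choice of distribution.

The distribution is therefore supported on a chain. The non-empty members of a chain share a pair, so $\Pr[\mathbf y\ne\mathbf 0]\le\gamma$. Non-negativity gives $\mathbb Eh(\mathbf y)\ge(1-\gamma)h(\mathbf 0)$.

For (b), apply (a) with one label to the non-negative submodular set function $\mathbf y\mapsto f(\mathbf x-\mathbf y)$. □

*Proof of Lemma 4.* The rounding of [Chekuri *et al.*, 2010] maps $z\in P(\mathcal M)$ to a random independent set $U$ with two properties:

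- For every submodular $h$, $\mathbb Eh(U)$ is at least the multilinear extension of $h$ at $z$.
- For every $A\subseteq V$, $\Pr[A\subseteq U]\le\prod_{e\in A}z_e$ and $\Pr[A\cap U=\emptyset]\le\prod_{e\in A}(1-z_e)$.

Apply it to $z_e=|x_e|$. Independently give each $e$ label $i$ with probability $x_{e,i}/|x_e|$, choosing arbitrarily if $|x_e|=0$. Let $\mathbf s$ be $U$ with these labels.

Condition on the labels, apply the two properties, and average. This gives $\mathbb Ef(\mathbf s)\ge F(x)$, together with

$$\Pr[A\subseteq S_i]\le\prod_{e\in A}x_{e,i},\qquad\Pr[A\cap S_i=\emptyset]\le\prod_{e\in A}(1-x_{e,i}).$$

These negative correlation inequalities imply the stated Chernoff bounds [Panconesi and Srinivasan, 1997]. □

*Proof of Lemma 5.* Choose a set $A$ of new elements that extends $supp(\mathbf x)$ to a base. Extendability gives $|A|=r-|\mathbf x|\ge\sum_i(l_i-|X_i|)^+$. Put $d_i=(\lfloor l_i/2\rfloor-|X_i|)^+$. Then $d_i\le\frac12(l_i-|X_i|)^+$, so $\gamma\le1/2$.

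First assign uniformly random disjoint subsets of $A$, of sizes $d_i$, to the labels $i$. Each pair is added with probability at most $\gamma$. By Lemma 3(a), the expected value is now at least $(1-\gamma)f(\mathbf x)$.

Next, while two labels are below their lower bounds, take an unused element of $A$ and give it whichever of the two has the larger marginal gain. This gain is non-negative by pairwise monotonicity. At most one label remains deficient, and it has at least $\lfloor l_i/2\rfloor$ elements. If $f$ is monotone, fill that label too.

Every assignment uses one element of $A$ and reduces the total deficit by one. Hence $A$ suffices and no upper bound is exceeded. □
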